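# Deconfounded Thompson Sampling Attains the Minimax Constant for Policy Learning under Confounding and Delay

Claude

*Autonomous unpublished manuscript*

## Abstract

Qin and Russo proved a simple regret bound for deconfounded Thompson sampling that is unaffected by the order of the contexts and by delayed feedback. Their theorem assumes a Gaussian linear model, treats only the selection of a single arm, and loses a logarithmic factor in the dimension and horizon. This paper proves such a guarantee for every prior and every policy class $\Pi$. With $k$ arms and rewards in $[0,1]$, expected simple regret is at most $\sqrt{(k-1)V\log|\Pi|/2}$, where $1/V$ is the effective sample size for the target population. For large policy classes no algorithm improves on this bound, including its constant, even with i.i.d. contexts and immediate feedback. For selecting a single arm its order is optimal, including the factor $\sqrt{\log k}$. A companion bound covers Gaussian priors and removes the logarithmic loss from the original theorem.

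## 1 Paper Summary

An adaptive experiment may stop sampling an arm just before the contexts that would have shown its merit arrive. Uniform randomization avoids this risk by never adapting. We ask how much worst-case protection an adaptive algorithm has to give up. The following example shows the kind of problem at stake.

**Example 1 (Appointment reminders).** *A health system tests $k$ reminder messages on $T$ patients. The context records the patient's clinic and the date. Clinics join the study one after another, attendance varies with the season, and the binary outcome is known only weeks later. Afterwards the system adopts a rule from an approved list $\Pi$, such as the rules that assign one message to each region. Rules are judged by average attendance over the mix of contexts in the study. The prior over attendance rates is arbitrary.*

Qin and Russo [2021] proposed *deconfounded Thompson sampling* (DTS) for problems of this kind. Their main robustness result, Proposition 1 of that paper, states that

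$$\mathbb E[\Delta_T\mid X_{1:T}]\le\sqrt{2\,\iota\,k\,\mathbb H(I^*\mid H_T^+)\,V(X_{1:T})}.\tag{1}$$

Here $\Delta_T$ is simple regret and $\mathbb H(I^*\mid H_T^+)$ is the final entropy of the best arm. The term $V(X_{1:T})$ is the posterior variance of an arm's population value had it been played throughout. The factor $\iota\ge9$ grows like the prior variance times $\log(dT)$, where $d$ is the dimension of the contexts.

Bound (1) does not apply to Example 1, which is neither Gaussian nor a choice of one arm. We show that in this example the same algorithm satisfies

$$\mathbb E[\Delta_T]\le\sqrt{\frac{(k-1)\log|\Pi|}{2T}}.\tag{2}$$

We also show that the constant in our general bound is the best possible.

### 1.1 A Model of Policy Learning Experiments

We work in the general model that Qin and Russo [2021, Section 1.1] describe before they specialize it. Contexts arrive in any order, rewards may be delayed, and the selected policy is evaluated under a known population distribution. Our main result needs no linear structure, no independence across arms and no particular prior. Its condition on rewards holds whenever their second moments are uniformly bounded.

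### 1.2 Limits of Existing Analyses

The closest work is the expanded paper of Qin and Russo [2022]. It allows correlated arms and also bounds regret during the experiment. Its post-experiment guarantee still concerns a single arm in a Gaussian linear model and holds up to logarithmic factors. For personalized policies it bounds cumulative regret.

The information-ratio method of Russo and Van Roy [2016] handles arbitrary priors, but it also controls cumulative regret. The usual conversion to a final decision needs contexts drawn from the target population, and the method needs prompt feedback. Analyses of Thompson sampling with delays or batches [Wu and Wager, 2022, Takeno and Iwazaki, 2026] treat stationary problems. Work on nonstationary best-arm identification [Xiong et al., 2023, Maynard-Zhang et al., 2026] studies the error probability of other designs.

For policy learning from adaptively collected data, Zhan et al. [2024] assume a floor on the sampling probabilities, which DTS does not enforce. Jin et al. [2022] show that a pessimistic selection rule needs only the optimal policy to be well covered. That idea is close in spirit to ours, but it does not identify a sharp constant.

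On the side of lower bounds, Agarwal et al. [2012] prove cumulative regret of order $\sqrt{kT\log|\Pi|/\log k}$ for stochastic problems. Chase et al. [2025] obtain the order $\sqrt{kT\log(|\Pi|/k)}$ for nonstochastic ones.

### 1.3 A Final Draw from the Posterior

We leave the algorithm unchanged and analyze a policy $\tilde\pi$ drawn from the posterior after the experiment ends. Jointly with the data, $\tilde\pi$ has the same law as the optimal policy. Jointly with the true parameter, it may perform worse. We show that this can happen in a context only if observations in that context carry information about $\tilde\pi$ *given the true parameter*. The total of this information is at most $\log|\Pi|$. Every period is compared with the same final draw, so the order of the periods drops out.

The inequalities that turn information into regret follow Russo and Van Roy [2016]. The use of information to measure a selection's dependence on noise follows Russo and Zou [2016]. The new step is to apply these tools to the final draw, one period at a time.

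### 1.4 Theoretical Results

1. *Robustness for every prior and policy class.* Proposition 1 gives (2) and its extension to distribution shift. It holds for any delay and any bias of the algorithm's coin, whereas (1) requires a bias of at least $1/2$. When arms have linear structure, Proposition 2 replaces their number by their dimension.

2. *Optimality, including the constant.* Proposition 3 matches the upper bound to within a factor $1-o(1)$ when $\log|\Pi|/\log k\to\infty$ and the experiment is long enough. It applies to every algorithm. In this worst-case sense, context order and delay cost DTS nothing. Proposition 4 shows that the order of the bound is also optimal for selecting a single arm. We do not determine the constant in that case.

3. *Gaussian priors.* Gaussian means are unbounded, so they need a separate argument. Proposition 5 extends (1) to policy classes. It also replaces $\iota k$ by $(1+\rho)(k+1)$, where $\rho$ is the ratio of prior variance to noise variance.

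## A Problem Formulation

There are $k\ge2$ arms and a finite set of contexts $\mathcal X$. A parameter $\theta$ is drawn from an arbitrary prior on a standard Borel space. Playing arm $i$ in context $x$ yields a reward with law $P_\theta(\cdot\mid x,i)$ and mean $\mu(\theta,i,x)$.

A policy class $\Pi$ is a set of maps $\mathcal X\to[k]$. Under the population distribution $w$, policy $\pi$ has value

$$\mu(\theta,\pi,w)=\sum_x w(x)\,\mu(\theta,\pi(x),x).$$

Let $\pi^*=\pi^*(\theta)$ maximize this value over $\Pi$, with a fixed rule for ties. *Best-arm learning* is the case in which $\Pi$ consists of the $k$ constant policies.

**Sequential learning.** In period $t$, a context $X_t\sim q_t$ is drawn independently of $\theta$ and the past. The laws $q_t$ are arbitrary. Point masses give a fixed context sequence, which is the setting of (1). A context may include the time index, so arbitrary trends are allowed. The expected number of arrivals of $x$ is

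$$n(x)=\sum_{t=1}^T q_t(x).$$

Write $O_t=(X_t,I_t,R_t)$ for the context, arm and reward in period $t$, and let $H_t^+=(O_1,\dots,O_t)$. Before $X_t$ arrives, the algorithm knows $H_t$, which may be any function of $H_{t-1}^+$. A delay of $L$ periods corresponds to $H_t=(X_{1:t-1},I_{1:t-1},R_{1:t-L})$. The arm is drawn from a distribution $p_t(\cdot\mid X_t)$, where the kernel $p_t$ is determined by $H_t$. Thus, given $\theta$ and $H_{t-1}^+$, the law of $O_t$ is

$$K_\theta(x,i,dr)=q_t(x)\,p_t(i\mid x)\,P_\theta(dr\mid x,i).\tag{3}$$

**Performance measure.** Once all rewards have arrived, the experimenter selects a policy $\hat\pi\in\Pi$ with the largest posterior mean value. Its simple regret is $\Delta_T=\mu(\theta,\pi^*,w)-\mu(\theta,\hat\pi,w)$. Entropy $\mathbb H$, mutual information $\mathbb I$ and relative entropy $\mathrm{KL}$ use natural logarithms.

**Rewards.** Section C uses the following condition.

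**Assumption 1.** *The means $\mu(\theta,i,x)$ are bounded. There is $s>0$ such that, for each $(x,i)$, any two mixtures $P,Q$ of the laws $\{P_\theta(\cdot\mid x,i)\}_\theta$ satisfy*

$$(\operatorname{mean}P-\operatorname{mean}Q)^2\le2s^2\,\mathrm{KL}(P\|Q).$$

It holds for every prior in each of three cases.

- If rewards lie in $[0,1]$, Pinsker's inequality gives $s=1/2$.
- If the means lie in an interval of length $B$ and the noise is $\sigma$-sub-Gaussian, every mixture is sub-Gaussian with variance proxy $s^2=\sigma^2+B^2/4$. The Donsker–Varadhan inequality then applies.
- If every reward law has second moment at most $m_2$, then $s^2=2m_2$ works. Indeed, Cauchy–Schwarz bounds the squared difference of means by $4m_2\int(\sqrt{dP}-\sqrt{dQ})^2\le4m_2\,\mathrm{KL}(P\|Q)$.

## B Deconfounded Thompson Sampling

Let $\alpha_t(i\mid x)=\mathbb P(\pi^*(x)=i\mid H_t)$. DTS draws a first arm from $\alpha_t(\cdot\mid X_t)$. It then draws a second arm from the same distribution, conditioned to differ from the first. It plays the first with probability $\beta_t$ and the second otherwise. If the distribution is a point mass, it plays that arm. The second draw is the top-two device of Russo [2020].

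The bias $\beta_t\in[0,1]$ may be any function of $H_t$ and $X_t$. The next lemma is all that our main result needs to know about the algorithm. We use the convention $0/0=0$.

**Lemma 1.** *Fix $t$ and $x$, and write $\alpha_i=\alpha_t(i\mid x)$ and $p_i=p_t(i\mid x)$. Under DTS, $p_i>0$ whenever $\alpha_i>0$, and*

$$\sum_i\frac{\alpha_i(1-\alpha_i)}{p_i}\le k-1.\tag{4}$$

*If $\beta_t\ge\beta>0$, then also $\sum_i\alpha_i/p_i\le k-1+1/\beta$.*

*Proof.* The claims are clear for a point mass. Otherwise, restrict attention to the support of $\alpha$, of size $m\in[2,k]$. We have $p=\beta_t\alpha+(1-\beta_t)\alpha'$, where

$$\alpha'_i=\alpha_i\sum_{j\ne i}\frac{\alpha_j}{1-\alpha_j}>0.$$

The left side of (4) is convex in $p$, so it suffices to check $p=\alpha$ and $p=\alpha'$. At $p=\alpha$ it equals $m-1$. For $p=\alpha'$, Jensen's inequality for $u\mapsto u/(1-u)$ gives

$$\sum_{j\ne i}\frac{\alpha_j}{1-\alpha_j}\ge\frac{1-\alpha_i}{1-(1-\alpha_i)/(m-1)}.$$

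The $i$th term of (4) is therefore at most $1-(1-\alpha_i)/(m-1)$. These bounds sum to $m-1$.

For the last claim, $p_i\ge\beta\alpha_i$ implies $\sum_i\alpha_i^2/p_i\le1/\beta$. Add this to (4). ∎

Uniform sampling also satisfies (4), with equality when $\alpha$ is uniform. So DTS and a uniformly randomized trial receive the same guarantee below. A related appearance of $k-1$ is the bound on chi-squared capacity in Eldowa et al. [2024].

## C Result 1: Robustness for Every Prior and Policy Class

### C.1 Performance Guarantee

Draw $\tilde\pi$ from $\mathbb P(\pi^*\in\cdot\mid H_T^+)$, independently of $\theta$ given $H_T^+$. Define

$$r(x)=\mathbb E\big[\mu(\theta,\pi^*(x),x)-\mu(\theta,\tilde\pi(x),x)\big],\qquad \mathcal I_T=\mathbb I(\tilde\pi;H_T^+\mid\theta).$$

The policy $\pi^*$ is a function of $\theta$ and has the same law as $\tilde\pi$. Hence

$$\mathcal I_T\le\mathbb H(\tilde\pi\mid\pi^*)\le\mathbb H(\pi^*)\le\log|\Pi|.\tag{5}$$

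We measure how well the experiment covers the population by

$$V=\sum_x\frac{w(x)^2}{n(x)}=\frac{1+\chi^2(w\,\|\,n/T)}{T}.$$

This equals $1/T$ when the pooled context distribution $n/T$ is $w$, however unrepresentative the individual periods are.

**Proposition 1.** *Under Assumption 1, for every prior, policy class, sequence of context laws, delay and choice of biases $\beta_t\in[0,1]$, DTS satisfies*

$$\sum_x n(x)\,r(x)^2\le2s^2(k-1)\,\mathcal I_T.\tag{6}$$

*Consequently, if $V<\infty$,*

$$\mathbb E[\Delta_T]\le\sum_x w(x)r(x)\le s\sqrt{2(k-1)\,\mathcal I_T\,V}.\tag{7}$$

Taking $s=1/2$ and using (5) gives the following corollary, which contains (2).

**Corollary 1.** *For rewards in $[0,1]$ and $V<\infty$,*

$$\mathbb E[\Delta_T]\le\sqrt{\tfrac12(k-1)\,\mathbb H(\pi^*)\,V}\le\sqrt{\tfrac12(k-1)\,V\log|\Pi|}.$$

Like the entropy in (1), the factor $\mathcal I_T$ vanishes as the optimal policy is identified. If $\delta=\mathbb P(\tilde\pi\ne\pi^*)$, then (5) and Fano's inequality give $\mathcal I_T\le\delta\log(e|\Pi|/\delta)$.

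Inequality (7) also bounds the regret of a posterior draw. With delay $L$, applying it at horizon $t-L$ controls the policy drawn from the posterior in each individual period $t>L$.

In a linear model one can extrapolate to contexts that never arrive. The next corollary recovers the variance term of (1), with $s$ in place of the noise level, for non-Gaussian priors.

**Corollary 2.** *Consider best-arm learning under Assumption 1, with $\mu(\theta,i,x)=\langle\theta^{(i)},x\rangle$. Suppose that, for some $\Sigma_1\succ0$ and all $i$ and $u$,*

$$\mathbb E\exp\langle u,\theta^{(i)}-\mathbb E\theta^{(i)}\rangle\le\exp(u^\top\Sigma_1u/2).$$

*Let $X_{\rm pop}=\sum_xw(x)x$ and $G=\sum_xn(x)xx^\top$. Then*

$$\mathbb E[\Delta_T]\le\sqrt{2(k+3)\log k\cdot X_{\rm pop}^\top(\Sigma_1^{-1}+s^{-2}G)^{-1}X_{\rm pop}}.$$

### C.2 Proofs

*Proof of Proposition 1.* By construction,

$$(H_T^+,\tilde\pi)\ \text{ and }\ (H_T^+,\pi^*)\ \text{ have the same law.}\tag{8}$$

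Fix $t$. A subscript $t$ on $\mathbb P$, $\mathbb E$ or $\mathbb I$ denotes conditioning on the realized value of $H_{t-1}^+$. This record includes rewards that the algorithm has not yet seen.

By (8), we may write $\nu(\pi)=\mathbb P_t(\pi^*=\pi)=\mathbb P_t(\tilde\pi=\pi)$. Sums over $\pi$ below run over the support of $\nu$. Define two mixtures of reward laws,

$$P^*_{\pi,x,i}=\mathbb E_t[P_\theta(\cdot\mid x,i)\mid\pi^*=\pi],\qquad\tilde P_{\pi,x,i}=\mathbb E_t[P_\theta(\cdot\mid x,i)\mid\tilde\pi=\pi].$$

Let $M(\pi,x,i)$ be the mean of the first minus the mean of the second. Averaging either mixture over $\nu$ gives the same law, so

$$\sum_\pi\nu(\pi)M(\pi,x,i)=0\quad\text{for all }x,i.\tag{9}$$

Set

$$D_t(x)=\sum_ip_t(i\mid x)\sum_\pi\nu(\pi)M(\pi,x,i)^2.$$

*Step 1: information controls $D_t$.* By (3) and the definition of conditional mutual information,

$$\mathbb I_t(\tilde\pi;O_t\mid\theta)=\sum_\pi\nu(\pi)\,\mathrm{KL}\Big(\mathbb P_t\big((\theta,O_t)\in\cdot\mid\tilde\pi=\pi\big)\,\Big\|\,\mathbb P_t(\theta\in\cdot\mid\tilde\pi=\pi)\otimes K_\theta\Big).$$

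Integrate out $\theta$ in both arguments, which can only decrease the divergence.

- The second argument becomes $q_t(x)p_t(i\mid x)\tilde P_{\pi,x,i}(dr)$.
- The first becomes the law of $O_t$ given $\tilde\pi=\pi$. By (8), this is the law of $O_t$ given $\pi^*=\pi$. Since $\pi^*$ is a function of $\theta$, it equals $q_t(x)p_t(i\mid x)P^*_{\pi,x,i}(dr)$.

Assumption 1 now gives

$$\mathbb I_t(\tilde\pi;O_t\mid\theta)\ge\sum_{\pi,x,i}\nu(\pi)q_t(x)p_t(i\mid x)\,\mathrm{KL}(P^*_{\pi,x,i}\|\tilde P_{\pi,x,i})\ge\frac1{2s^2}\sum_xq_t(x)D_t(x).\tag{10}$$

*Step 2: $D_t$ controls the regret of the final draw.* Fix $x$, and let $\alpha_i^+=\mathbb P_t(\pi^*(x)=i)$. Define

$$r_t(x)=\mathbb E_t\big[\mu(\theta,\pi^*(x),x)-\mu(\theta,\tilde\pi(x),x)\big]=\sum_\pi\nu(\pi)M(\pi,x,\pi(x)).$$

By (9),

$$r_t(x)=\sum_i\sum_\pi\nu(\pi)\big(\mathbf 1\{\pi(x)=i\}-\alpha_i^+\big)M(\pi,x,i).$$

Apply Cauchy–Schwarz first over $\pi$ and then over $i$ to obtain

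$$|r_t(x)|\le\sqrt{\kappa_t(x)D_t(x)},\qquad\text{where }\ \kappa_t(x)=\sum_i\frac{\alpha_i^+(1-\alpha_i^+)}{p_t(i\mid x)}.\tag{11}$$

Zero denominators cause no difficulty. We have $\mathbb E[\alpha_i^+\mid H_t]=\alpha_t(i\mid x)$, so Lemma 1 implies that $\alpha_i^+=0$ almost surely on the event $p_t(i\mid x)=0$.

*Step 3: removing the delay.* The kernel $p_t$ is determined by $H_t$, and $u\mapsto u(1-u)$ is concave. Jensen's inequality and (4) give $\mathbb E[\kappa_t(x)\mid H_t]\le k-1$. Moreover, $\mathbb E[r_t(x)]=r(x)$ for every $t$. Taking expectations in (11) and applying Cauchy–Schwarz yields

$$r(x)^2\le(k-1)\,\mathbb E[D_t(x)].$$

Multiply by $q_t(x)$ and sum over $x$ and $t$. By (10) and the chain rule,

$$\sum_xn(x)r(x)^2\le2s^2(k-1)\sum_{t=1}^T\mathbb I(\tilde\pi;O_t\mid\theta,H_{t-1}^+)=2s^2(k-1)\,\mathcal I_T.$$

This is (6). The first inequality in (7) holds because $\hat\pi$ maximizes posterior mean value. The second follows from (6) by Cauchy–Schwarz. ∎

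*Proof of Corollary 2.* Let $u=(\Sigma_1^{-1}+s^{-2}G)^{-1}X_{\rm pop}$ and $a(x)=s^{-2}\langle u,x\rangle$. Then

$$X_{\rm pop}=\sum_xn(x)a(x)x+\Sigma_1^{-1}u.$$

Put $b_i=\langle\theta^{(i)}-\mathbb E\theta^{(i)},\Sigma_1^{-1}u\rangle$. Since $\pi^*$ and $\tilde\pi$ have the same law, the prior means cancel and

$$\sum_xw(x)r(x)=\sum_xn(x)a(x)r(x)+\mathbb E[b_{\pi^*}-b_{\tilde\pi}].$$

By (5), (6) and Cauchy–Schwarz, the first term on the right is at most $\sqrt{2(k-1)\log k\cdot s^{-2}u^\top Gu}$. The sub-Gaussian maximal inequality bounds the second by $2\sqrt{2\log k\cdot u^\top\Sigma_1^{-1}u}$. Combine the two by Cauchy–Schwarz, using $s^{-2}u^\top Gu+u^\top\Sigma_1^{-1}u=u^\top X_{\rm pop}$. ∎

### C.3 Structured Arms

Factorial experiments have many arms but few free effects. The guarantee adapts to this structure.

**Proposition 2.** *Suppose that, for each $x$, the vectors $(\mu(\theta,i,x))_{i\in[k]}$ lie in an affine space of dimension at most $m$ that does not depend on $\theta$. If $\beta_t\ge\beta>0$, then Proposition 1 holds with $m/\beta$ in place of $k-1$.*

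*Proof.* Fix $t$ and $x$. We can write $M(\pi,x,i)=\langle\phi_i,u_\pi\rangle$ with deterministic vectors $\phi_i\in\mathbb R^m$. Let $S=\sum_i\alpha_t(i\mid x)\phi_i\phi_i^\top$. Almost surely, $\phi_i$ lies in the range of $S$ whenever $\alpha_i^+>0$. Cauchy–Schwarz gives

$$r_t(x)^2\le\Big(\sum_i\alpha_i^+\phi_i^\top S^\dagger\phi_i\Big)\Big(\sum_\pi\nu(\pi)u_\pi^\top Su_\pi\Big).$$

Given $H_t$, the first factor has mean $\operatorname{rank}S\le m$. The second is at most $D_t(x)/\beta$, because $p_t\ge\beta\alpha_t$. Hence $r(x)^2\le(m/\beta)\,\mathbb E[D_t(x)]$, and the proof concludes as before. ∎

## D Result 2: Optimality of the Guarantee

### D.1 Lower Bound with the Exact Constant

We prove a lower bound for any prescribed pattern of arrivals and distribution shift. Fix a finite set $\mathcal Z$ of strata, such as days, with arrival laws $q_t$ and population weights $w$. Assume $n(z)=\sum_tq_t(z)>0$ for every $z$. Put

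$$a(z)=\frac{w(z)}{n(z)},\qquad V=\sum_z\frac{w(z)^2}{n(z)}.$$

A context will consist of a stratum and an independent covariate. The covariate has the same law in the experiment and in the population, so it leaves $V$ unchanged.

**Proposition 3.** *Let $\varepsilon\in(0,1/8]$, and let $N$ be an integer satisfying*

$$\log N\ge12\,\varepsilon^{-3}\log k\qquad\text{and}\qquad4k\log N\cdot\max_za(z)^2\le\varepsilon V.\tag{12}$$

*There is a problem with these strata, $N$ policies and binary rewards in which every algorithm has*

$$\mathbb E[\Delta_T]\ge(1-7\varepsilon)\sqrt{\tfrac12(k-1)\,V\log N}.$$

*This holds even if the algorithm observes rewards immediately and may deploy a randomized policy outside $\Pi$.*

With one stratum, the contexts are i.i.d. from the population. The second condition in (12) then reads $T\ge4k\log N/\varepsilon$. So the bound of Corollary 1, which holds under any order and delay, cannot be improved even when both difficulties are absent.

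The construction uses random policies, as in the full-information lower bound of Cesa-Bianchi et al. [1997]. It truncates likelihood ratios, as in strong converses for channel coding [Wolfowitz, 1957]. The additional difficulty is that a bandit algorithm can speed up learning about a policy by following it. We show that it can follow only a few policies at once, and that these rarely include the optimal one.

### D.2 Proof of Proposition 3

**The problem.** A context is a pair $(z,e)$, with $e$ uniform on $[k]^N$. Policy $j\in[N]$ plays arm $e_j$. The parameter $\theta$ is uniform on $[N]$. Arm $i$ yields a Bernoulli reward with mean

$$\tfrac12+h(z)\big(\mathbf 1\{e_\theta=i\}-\tfrac1k\big),\qquad h(z)=\eta\,a(z).$$

Write $\ell=\log N$ and $c_k=(k-1)/k^2\ge1/(2k)$. Choose $\eta>0$ so that

$$2c_k\eta^2V=(1-4\varepsilon)\ell.\tag{13}$$

Note that $\sum_zn(z)h(z)^2=\eta^2V$ and $\sum_zw(z)h(z)=\eta V$. The conditions (12) imply

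$$4h(z)^2\le\varepsilon,\qquad\ell\ge8\varepsilon^{-3},\qquad N^{-\varepsilon/2}\le\frac{\varepsilon^2}{2k}.$$

For a randomized rule $p(\cdot\mid z,e)$, define its excess agreement with policy $j$ by

$$u_z(j)=\mathbb E_e[p(e_j\mid z,e)]-\tfrac1k.$$

The rule's population value is $\frac12+\sum_zw(z)h(z)u_z(\theta)$. We have $u_z(\theta)\le1-1/k$, with equality for policy $\theta$. Thus $\pi^*=\theta$, and the rule's regret is

$$\sum_zw(z)h(z)\big(1-\tfrac1k-u_z(\theta)\big).\tag{14}$$

**Step 1: few policies can be followed at once.** Consider the functions $e\mapsto(\mathbf 1\{e_j=i\}-1/k)_{i\in[k]}$, one for each $j$. Under the uniform law they are orthogonal in $L^2([k]^N;\mathbb R^k)$ and have norm at most one. The function $e\mapsto p(\cdot\mid z,e)$ also has norm at most one. Its inner product with the $j$th function is $u_z(j)$. Bessel's inequality gives

$$\sum_ju_z(j)^2\le1.$$

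Let $\mathbb P_0$ be the law of the experiment when all rewards are fair coins. Let $\Lambda_t(j)$ be the likelihood ratio of $H_t^+$ under $\theta=j$ relative to $\mathbb P_0$. Suppose the rule $p$ is chosen as a function of $H_t^+$. A change of measure and Cauchy–Schwarz give

$$\begin{aligned}\mathbb E\big[|u_z(\theta)|\,\mathbf 1\{\Lambda_t(\theta)\le N^{1-\varepsilon}\}\big]&=\frac1N\sum_j\mathbb E_0\big[|u_z(j)|\,\Lambda_t(j)\,\mathbf 1\{\Lambda_t(j)\le N^{1-\varepsilon}\}\big]\\&\le\frac1N\Big(\sum_jN^{1-\varepsilon}\,\mathbb E_0\Lambda_t(j)\Big)^{1/2}=N^{-\varepsilon/2}\le\frac{\varepsilon^2}{2k}.\end{aligned}\tag{15}$$

**Step 2: evidence for the optimal policy grows slowly.** Let $\tau$ be the first $t$ with $\Lambda_t(\theta)>N^{1-\varepsilon}$. We claim that $\mathbb P(\tau\le T)\le2\varepsilon$.

Write $X_t=(z_t,e_t)$, and set

$$\xi_t=\mathbf 1\{I_t=e_{t,\theta}\}-\tfrac1k,\qquad y_t=2h(z_t)\xi_t.$$

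Then $y_t^2\le\varepsilon$. Given $\theta$, $H_{t-1}^+$, $X_t$ and $I_t$, the increment of $\log\Lambda_t(\theta)$ equals $\log(1\pm y_t)$ with probability $(1\pm y_t)/2$. Its mean is

$$\sum_{m\ge1}\frac{y_t^{2m}}{2m(2m-1)}\le(1+\varepsilon)\frac{y_t^2}2,$$

and its second moment is at most $4y_t^2$. Define

$$A=\sum_{t\le T\wedge\tau}\mathbb E[y_t^2/2\mid\theta,H_{t-1}^+].$$

The Doob decomposition gives

$$\log\Lambda_{T\wedge\tau}(\theta)\le(1+\varepsilon)A+W,$$

where $W$ is the terminal value of a mean-zero martingale and $\mathbb E[W^2]\le8\,\mathbb E[A]$.

Checking both values of $\xi_t$ shows that $\xi_t^2=c_k+(1-2/k)\xi_t$. Let $u_{t,z}$ be the excess agreement of the sampling rule $p_t$. By (13), $A\le(1-4\varepsilon)\ell+B$, where

$$B=\sum_{t=1}^T\sum_z2q_t(z)h(z)^2\,|u_{t,z}(\theta)|\,\mathbf 1\{\Lambda_{t-1}(\theta)\le N^{1-\varepsilon}\}.$$

By (15) and (13),

$$\mathbb E[B]\le2\eta^2V\cdot\frac{\varepsilon^2}{2k}\le\varepsilon^2\ell.$$

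In particular, $\mathbb E[A]\le\ell$. The Markov and Chebyshev inequalities give

$$\mathbb P(B>\varepsilon\ell)\le\varepsilon,\qquad\mathbb P(W>\varepsilon\ell)\le\frac8{\varepsilon^2\ell}\le\varepsilon.$$

Outside these two events,

$$\log\Lambda_{T\wedge\tau}(\theta)\le(1+\varepsilon)(1-3\varepsilon)\ell+\varepsilon\ell\le(1-\varepsilon)\ell,$$

so $\tau>T$. This proves the claim.

**Step 3: the final decision.** Average the deployed rule over any internal randomization, so that it is a function of $H_T^+$. By (15) and Step 2, its excess agreement satisfies

$$\mathbb E[u_z(\theta)]\le\frac{\varepsilon^2}{2k}+2\varepsilon\Big(1-\frac1k\Big)\le3\varepsilon\Big(1-\frac1k\Big).$$

By (14) and (13), its expected regret is at least

$$(1-3\varepsilon)\Big(1-\frac1k\Big)\eta V=(1-3\varepsilon)\sqrt{1-4\varepsilon}\,\sqrt{\tfrac12(k-1)V\ell}.$$

The leading factor is at least $1-7\varepsilon$. ∎

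Step 3 applies equally to each sampling rule $p_t$. With one stratum, summing over $t$ shows that under (12), cumulative regret in this i.i.d. contextual bandit is at least $(1-7\varepsilon)\sqrt{(k-1)T\log N/2}$.

### D.3 Best-Arm Learning

Condition (12) excludes the case $N=k$. In that case, stationary problems with immediate feedback admit simple regret $O(\sqrt{k/T})$, as follows from the cumulative bound of Audibert and Bubeck [2009]. A single change of context makes the additional $\sqrt{\log k}$ in Corollary 1 unavoidable.

**Proposition 4.** *Let $k\ge256$, and let $T\ge3k\log k$ be even. Consider best-arm learning over two consecutive days with $T/2$ periods each and equal population weights, so that $V=1/T$. There is a prior over Bernoulli reward means under which every algorithm, even with immediate feedback, has*

$$\mathbb E[\Delta_T]\ge\frac1{40}\sqrt{\frac{k\log k}T}.$$

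*Proof.* Let $h^2=3k\log k/(64T)$, so that $h\le1/8$. Draw $J$ uniformly from $[k]$. Independently, draw $U_1,\dots,U_k$ i.i.d. uniform on $[1/4,3/4]$. Arm $i$ has mean $U_i+h\mathbf 1\{i=J\}$ on the first day and mean $1-U_i$ on the second. Selecting any arm other than $J$ costs $h/2$.

Let $T_j$ count the first-day plays of arm $j$, and let $\mathbb P_0$ be the joint law of $U$ and the data when $h=0$. Given $J=j$, the law of the first-day means is within total variation distance $2h$ of its law under $\mathbb P_0$. The same is therefore true of the first-day data. Since $\sum_jT_j=T/2$,

$$\mathbb P(T_J>2T/k)\le\frac1k\sum_j\mathbb P_0(T_j>2T/k)+2h\le\frac12.$$

Given $U$, let $\Lambda(j)$ be the likelihood ratio of the data under $J=j$ relative to $\mathbb P_0$. It involves only the first-day plays of arm $j$. Each factor has conditional second moment

$$1+\frac{h^2}{U_j(1-U_j)}\le e^{16h^2/3}$$

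under $\mathbb P_0$. Thus $\Lambda(j)^2e^{-16h^2T_j/3}$ is the terminal value of a supermartingale that starts at one, and

$$\mathbb E_0\big[\Lambda(j)^2\,\mathbf 1\{T_j\le2T/k\}\big]\le e^{32h^2T/(3k)}=\sqrt k.$$

For the selected arm $\hat I$, Cauchy–Schwarz now gives

$$\mathbb P(\hat I=J,\ T_J\le2T/k)=\frac1k\sum_j\mathbb E_0\big[\Lambda(j)\,\mathbf 1\{T_j\le2T/k\}\,\mathbf 1\{\hat I=j\}\big]\le k^{-1/4}\le\frac14.$$

The error probability is therefore at least $1/4$. Expected regret is at least $h/8$, which exceeds the stated bound. ∎

## E Result 3: Gaussian Priors

Fix a context sequence $x_1,\dots,x_T$. Suppose the table of means $(\mu(\theta,i,x))_{i,x}$ is Gaussian with arbitrary covariance $\Sigma$, and that rewards have independent $N(0,\sigma^2)$ noise with $\sigma>0$. Define

$$\rho=\max_{i,t}\frac{\operatorname{Var}\mu(\theta,i,x_t)}{\sigma^2},$$

$$V_{\rm G}=\inf_{a\in\mathbb R^T}\Big\{\max_{\pi\in\Pi}\operatorname{Var}\Big(\mu(\theta,\pi,w)-\sum_ta_t\,\mu(\theta,\pi(x_t),x_t)\Big)+\sigma^2\|a\|_2^2\Big\}.$$

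In the model of Qin and Russo [2021], the variance inside the maximum is the same for every arm. Gaussian conditioning then shows that $V_{\rm G}=V(x_{1:T})$.

**Proposition 5.** *For any policy class and delay, DTS with $\beta_t\ge\beta>0$ satisfies*

$$\mathbb E[\Delta_T]\le\sqrt{2(1+\rho)(k-1+1/\beta)\,\mathbb H(\pi^*\mid H_T^+)\,V_{\rm G}}.$$

For $\beta=1/2$, this replaces $\iota k$ in (1) by $(1+\rho)(k+1)$. When $\|x_t\|_2\le1$ and each arm has prior covariance $\Sigma_1$, we have $\rho\le\lambda_{\max}(\Sigma_1)/\sigma^2$. This factor has no dependence on $d$ or $T$.

The proposition also covers the tuned coin that Qin and Russo [2021, Algorithm 2] use for asymptotic optimality. The bias it computes is the coordinate $v_j$ of a positive probability vector satisfying $v_j^2=\sum_{i\ne j}v_i^2$. For $k\ge3$ this is below $1/2$, so (1) does not apply. It is at least $1/(1+\sqrt{k-1})$, however. With initial bias $1/2$, Proposition 5 therefore holds with $k-1+1/\beta=k+\sqrt{k-1}$.

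The proof borrows from Qin and Russo [2022] the idea of studying the posterior through inverse propensity weights. We insert these weights into a variational formula for the posterior variance.

*Proof.* Let $\mathbf 1_{i,x}$ denote the coordinate vectors of the table of means. Write $\|u\|_\Sigma^2=u^\top\Sigma u$ and $u_\pi=\sum_xw(x)\mathbf 1_{\pi(x),x}$.

The sampling probabilities do not depend on $\theta$, so the posterior is the same as if the realized arms had been fixed in advance. Given $H_T^+$, the value $\mu(\theta,\pi,w)$ is Gaussian, with mean $m_\pi$ and variance

$$v_\pi=\min_{c\in\mathbb R^T}\Big\{\Big\|u_\pi-\sum_tc_t\mathbf 1_{I_t,x_t}\Big\|_\Sigma^2+\sigma^2\|c\|_2^2\Big\}.\tag{16}$$

Put $\kappa=k-1+1/\beta$ and

$$\omega_t=\frac{\mathbf 1\{I_t=\pi^*(x_t)\}}{p_t(\pi^*(x_t)\mid x_t)}.$$

The denominator is positive almost surely, and $\mathbb E[\omega_t\mid\theta,H_{t-1}^+]=1$. By Lemma 1,

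$$\mathbb E[\omega_t^2]=\mathbb E\sum_i\frac{\alpha_t(i\mid x_t)}{p_t(i\mid x_t)}\le\kappa.$$

Fix $a\in\mathbb R^T$, and take $\pi=\pi^*$ and $c_t=a_t\omega_t$ in (16). The vector inside the norm is

$$\Big(u_{\pi^*}-\sum_ta_t\mathbf 1_{\pi^*(x_t),x_t}\Big)+\sum_ta_t(1-\omega_t)\mathbf 1_{\pi^*(x_t),x_t}.$$

The first term is a function of $\theta$. The remaining terms are martingale differences for the filtration generated by $(\theta,H_t^+)$. All cross terms thus have mean zero, and

$$\mathbb E[v_{\pi^*}]\le\max_\pi\Big\|u_\pi-\sum_ta_t\mathbf 1_{\pi(x_t),x_t}\Big\|_\Sigma^2+(1+\rho)\kappa\sigma^2\|a\|_2^2.$$

Taking the infimum over $a$ gives $\mathbb E[v_{\pi^*}]\le(1+\rho)\kappa V_{\rm G}$.

Finally, let $\nu(\pi)=\mathbb P(\pi^*=\pi\mid H_T^+)$. Conditioning a Gaussian of variance $v$ on an event of probability $\nu$ raises its mean by at most $\sqrt{2v\log(1/\nu)}$. Since $m_{\hat\pi}\ge\sum_\pi\nu(\pi)m_\pi$,

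$$\mathbb E[\Delta_T]\le\mathbb E\sum_\pi\nu(\pi)\sqrt{2v_\pi\log\frac1{\nu(\pi)}}\le\sqrt{2\,\mathbb H(\pi^*\mid H_T^+)\,\mathbb E[v_{\pi^*}]}.$$

Substituting the bound on $\mathbb E[v_{\pi^*}]$ completes the proof. ∎
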